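\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pn{\mathbb{P}_n}
\def\bS{\bm{S}}
\def\bV{\bm{V}}
\def\bH{\bm{H}}
\def\bX{\bm{X}}
\def\bb{\bm{b}}
\def\bg{\bm{g}}
\def\bu{\bm{u}}
\def\bbeta{\bm{\beta}}
\def\btheta{\bm{\theta}}
\def\balpha{\bm{\alpha}}
\DeclareMathOperator{\rms}{rms}

\title{\bf The Limits of Double Robustness in Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Q-learning estimates an optimal dynamic treatment regime from two regressions per stage: the propensity score and the mean outcome given the history. It needs every propensity score at rate $n^{-1/4}$, however accurate the outcome regressions are, and the existence of a doubly robust alternative was left open. For linear blip functions and any fixed number of stages, we find the minimax error of every decision rule, up to constants, in terms of the errors $\delta_A$ and $\delta_Y$ of these regressions. For the last rule it is
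\[
r+\min\Bigl\{\frac{\delta_A^2}{\log(e+\delta_A^2/r)},\; n^{-1/3}+\delta_Y^{2/3}\Bigr\},
\qquad r=n^{-1/2}+\delta_A\delta_Y .
\]
Thus this rule can be learned with no information about the propensity score, although its blip function cannot. Earlier rules also pay the squared error of every later propensity score, so they admit no doubly robust estimator. If only the product $\delta_A\delta_Y$ is known, the rate for the last rule is $n^{-1/3}+(\delta_A\delta_Y)^{1/2}$. Finally, at any stage where the error variance does not depend on the tailoring variables, a second estimating equation removes the $n^{-1/4}$ requirement altogether.
\end{abstract}

\section{Introduction}

A dynamic treatment regime specifies, at each of several decision points, which treatment a patient should receive given what has been observed so far. With two treatment options, the optimal rule at each stage is determined by the sign of the blip function, which is the effect of the current treatment when later treatments are chosen optimally (Murphy, 2003; Robins, 2004). Q-learning estimates these functions by backward induction. In observational data it must also adjust for confounding, and the quality of the regime depends on the nuisance regressions used for that purpose.

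Ertefaie, McKay, Oslin and Strawderman (2021) proposed robust Q-learning, which applies the transformation of Robinson (1988) at each stage. Its nuisance functions are the regressions of the treatment and of the outcome on the history. Both are ordinary prediction problems. Related residual-on-residual regressions underlie double machine learning for partially linear models (Chernozhukov et al., 2018), the R-learner (Nie and Wager, 2021; Foster and Syrgkanis, 2023) and their dynamic versions (Lewis and Syrgkanis, 2020). If the two regressions have errors $\delta_A$ and $\delta_Y$, the bias is of order $\delta_A\delta_Y+\delta_A^2$. Because of the second term, even a perfect outcome regression does not compensate for a poor propensity score. G-estimation and dynamic weighted least squares (Robins, 2004; Wallace and Moodie, 2015) are doubly robust with respect to a different nuisance function, the treatment-free mean. Ertefaie et al.\ point out that this function is a combination of the outcome regression and the propensity score, so that it may be as hard to specify as both together. They close by calling for further work on doubly robust estimation.

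Questions of this kind can be made precise in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), where nothing is assumed about the nuisance functions except the accuracy of given estimates. Jin and Syrgkanis (2024) prove the optimality of doubly robust estimators of average effects in this framework, and Jin, Mackey and Syrgkanis (2025) give lower bounds for a constant effect in the partially linear model. Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) refine the theory for that model by separating the approximation and stochastic errors of the learners. These results concern the size of an effect at a single stage. A decision rule needs less than this at its own stage, since only a sign matters, and it needs more, since it depends on all later stages. To our knowledge its minimax rate has not been determined, even for one stage.

In this paper we determine that rate at every stage, and with it the minimax regret of the whole regime (Theorem \ref{thm:main}). The rate conditions of robust Q-learning turn out to be necessary for root-$n$ estimation by any method, even if only the rules are wanted. When they fail, a rule can be made doubly robust at its own stage, and reweighting robust Q-learning toward the decision boundary improves its rate. No method protects a rule against errors in later propensity scores. Theorem \ref{thm:adapt} gives the exact cost of not knowing which regression is the accurate one. Theorem \ref{thm:var} shows that the obstruction depends on heteroscedasticity: with a constant error variance, the blip coefficients can be estimated at the root-$n$ rate from an accurate outcome regression and an arbitrary propensity estimate.

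\section{Notation and Formulation}

We observe $n$ independent copies of $(\bX_1,A_1,\ldots,\bX_T,A_T,Y)\sim P$, where $A_t\in\{0,1\}$ and large values of $Y$ are preferred. The history before treatment $t$ is $\bH_t=(\bX_1,A_1,\ldots,\bX_t)$. The covariate $\bX_t$ consists of tailoring variables $\bS_t=(B_t,\bV_t^\top)^\top$ and at least two further real coordinates, which are used only to control confounding. Here $B_t$ is scalar and $\bV_t\in\R^d$ has first entry one. The tailoring variables may repeat earlier covariates or treatments.

The Q-functions are $Q_T=\E(Y\mid\bH_T,A_T)$ and $Q_t=\E\{\max_aQ_{t+1}(\bH_{t+1},a)\mid\bH_t,A_t\}$, and the blip function is $\Delta_t=Q_t(\bH_t,1)-Q_t(\bH_t,0)$. Under the usual causal assumptions the optimal rule is $d_t^{opt}=I(\Delta_t>0)$. The regret of a regime $d$, meaning the optimal mean outcome minus the mean outcome under $d$, equals
\begin{equation}\label{eq:regret}
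\sum_{t=1}^T\E^{d}\bigl\{|\Delta_t|\,I(d_t\ne d_t^{opt})\bigr\},
\end{equation}
where $\E^d$ denotes expectation when $d$ is followed. We consider linear blip functions,
\begin{equation}\label{eq:blip}
\Delta_t=\bS_t^\top\bbeta_t=\lambda_t\,(B_t-\bV_t^\top\btheta_t),\qquad\lambda_t>0 .
\end{equation}
The optimal rule treats when $B_t$ exceeds the threshold $\bV_t^\top\btheta_t$. We call $\btheta_t$ the rule and $\lambda_t$ the scale. For a fixed constant $K\ge20T$, the parameter spaces are the compact convex sets
\[
\Theta=\{\btheta:\|\btheta\|_1\le1/2\},\qquad
\mathcal B=\{\lambda(1,-\btheta^\top)^\top:K^{-1}\le\lambda\le K,\ \btheta\in\Theta\}.
\]

For $\bb=(\bb_1,\ldots,\bb_T)\in\mathcal B^T$, the stage $t$ pseudo-outcome is
\[
\tilde Y_t(\bb)=Y+\sum_{k>t}\bS_k^\top\bb_k\{I(\bS_k^\top\bb_k>0)-A_k\}.
\]
Backward induction gives $\E\{\tilde Y_t(\bbeta)\mid\bH_t,A_t\}=Q_t$, and we put $\epsilon_t=\tilde Y_t(\bbeta)-Q_t$. The nuisance functions are
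\[
\mu_{tA}(\bH_t)=\E(A_t\mid\bH_t),\qquad\mu_{tY}(\bH_t;\bb)=\E\{\tilde Y_t(\bb)\mid\bH_t\}.
\]
We are given estimates $\hat\mu_{tA}$ and $\hat\mu_{tY}(\cdot\,;\bb)$ with $L^2(P)$ errors at most $\delta_{tA}$ and $\delta_{tY}$. They come from separate data and are treated as fixed functions. The argument $\bb$ records the pseudo-outcome on which the learner was trained. (Ertefaie et al.\ measure the error against $\mu_{tY}(\cdot\,;\bbeta)$. The two targets differ by $O(\|\bb-\bbeta\|)$, which is of order $n^{-1/2}$ at their estimates under their assumptions.)

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{P,2}$ is the $L^2(P)$ norm, and $\rms(\bm Z)=(\E\|\bm Z\|^2)^{1/2}$. Positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(K,d,T)$.

\section{A Doubly Robust Formulation of Q-learning}\label{sec:form}

Fix a stage and suppress its index. Fix also values $\bb$ for the later coefficients, and put $\zeta=\sum_{k>t}\|\bb_k-\bbeta_k\|$, so that $|\tilde Y(\bb)-\tilde Y(\bbeta)|\le C\zeta$. Define the residuals
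\[
D=A-\hat\mu_A(\bH),\qquad R=\tilde Y(\bb)-\hat\mu_Y(\bH;\bb),
\]
the errors $e_A=\mu_A-\hat\mu_A$ and $e_Y=\mu_Y(\cdot\,;\bb)-\hat\mu_Y(\cdot\,;\bb)$, and $v=\mu_A(1-\mu_A)$. Writing each second moment as a covariance plus a product of means gives
\begin{align}
\E(D^2\mid\bH)&=v+e_A^2,\label{eq:DD}\\
\E(DR\mid\bH)&=v\Delta+e_Ae_Y+O(\zeta),\label{eq:DR}\\
\E(R^2\mid\bH)&=v\Delta^2+\E(\epsilon^2\mid\bH)+e_Y^2+O(\zeta).\label{eq:RR}
\end{align}
Robust Q-learning eliminates $v$ between the first two identities:
\begin{equation}\label{eq:robinson}
\E\{D(R-D\Delta)\mid\bH\}=e_Ae_Y-e_A^2\Delta+O(\zeta).
\end{equation}

\subsection{The sign of the blip function}

Identity \eqref{eq:DR} expresses the known double robustness of the conditional covariance (Robins et al., 2008). Since $v>0$, it determines the sign of $\Delta$ when either regression is correct. If nothing is known about $v$, however, patients far from the decision boundary do not reveal where the boundary lies, and the root-$n$ rate is lost. Partial knowledge of $v$ can be used through \eqref{eq:robinson}. The bias $e_A^2\Delta$ vanishes on the boundary, so weights proportional to $1/|\Delta|$ keep its total of order $\delta_A^2$. Such weights enlarge the derivative of the estimating equation for $\btheta$ by a logarithmic factor.

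\subsection{The scale of the blip function}

The scale is not determined by \eqref{eq:DR}. Compare a population in which everyone has propensity $1/2$ and blip $\Delta$ with one in which the propensities are $1/2\pm a$, in a pattern too irregular to learn, and the blip is $\Delta/(1-4a^2)$. The two have the same conditional covariance and the same optimal rule. They disagree about the benefit of following that rule, and this benefit enters the earlier pseudo-outcomes.

Identity \eqref{eq:RR} offers a way out. Eliminating $v$ between \eqref{eq:DR} and \eqref{eq:RR} gives
\begin{equation}\label{eq:reverse}
\E\{R(R-D\Delta)\mid\bH\}=\E(\epsilon^2\mid\bH)+e_Y^2-e_Ae_Y\Delta+O(\zeta),
\end{equation}
in which the roles of the two errors are exchanged. This equation is informative once the error variance is restricted. It is related to reverse regression (Frisch, 1934) and to identification through variance restrictions (Lewbel, 2012).

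\section{Doubly robust Q-learning: estimators and minimax theory}

\subsection{Estimation in practice}\label{sec:est}

Split the sample into $T+2$ folds of size $\lfloor n/(T+2)\rfloor$, let $\Pn$ be the average over the fold in use, and put
\[
r_t=n^{-1/2}+\delta_{tA}\delta_{tY}.
\]
For $t=T,\ldots,1$, form $D$ and $R$ with $\bb_k=\hat\bbeta_k$ for $k>t$, and compute the following.

\emph{Robust Q-learning.} On fold $t$, regress $R$ on $D\bS$ by least squares and project the result onto $\mathcal B$. Call this $\hat\bbeta_t$, and let $\hat\btheta_t^{Q}$ be its rule.

\emph{Sign estimator.} On fold $T+1$, let $\tilde\btheta_t$ maximize $\Pn\{DR\,I(B>\bV^\top\bu)\}$ over $\bu\in\Theta$. This is a maximum score estimator (Manski, 1975; Kim and Pollard, 1990). Its criterion is a variance-weighted version of those used in policy learning (Zhang et al., 2012; Zhou et al., 2017; Kallus, 2021).

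\emph{Boundary-weighted estimator.} Suppose $\delta_{tA}^2>r_t$, and set
\[
h=(r_t/\delta_{tA}^2)^{1/2},\qquad\tilde\tau=B-\bV^\top\tilde\btheta_t,\qquad\omega=(|\tilde\tau|+h)^{-1}.
\]
On fold $T+2$, let $(\hat l,\hat\bg)$ minimize
\[
\Pn\bigl[\omega\{R-D(l\tilde\tau-\bV^\top\bg)\}^2\bigr].
\]
Let $\hat\lambda$ be the projection of $\hat l$ onto $[K^{-1},K]$, and let $\hat\btheta_t^{W}$ be the projection of $\tilde\btheta_t+\hat\bg/\hat\lambda$ onto $\Theta$.

Define
\begin{equation}\label{eq:rho}
\rho_t=r_t+\min\Bigl\{\frac{\delta_{tA}^2}{\log(e+\delta_{tA}^2/r_t)},\;n^{-1/3}+\delta_{tY}^{2/3}\Bigr\}.
\end{equation}
The final estimator $\hat\btheta_t$ is $\hat\btheta_t^Q$ if $\delta_{tA}^2\le r_t$. Otherwise it is $\hat\btheta_t^W$ or $\tilde\btheta_t$, according as the first or the second term attains the minimum in \eqref{eq:rho}.

\subsection{Theoretical results}

The following conditions are imposed at every stage.

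\begin{assumption}\label{as:bound}
$|Y|\le K$ and $K^{-1}\le\mu_{tA}\le1-K^{-1}$.
\end{assumption}

\begin{assumption}\label{as:design}
$\|\bS_t\|_\infty\le1$, the eigenvalues of $\E(\bV_t\bV_t^\top)$ are at least $K^{-1}$, and the conditional density of $B_t$ given $\bV_t$ lies between $K^{-1}$ and $K$ on $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:blip}
Model \eqref{eq:blip} holds with $\bbeta_t\in\mathcal B$.
\end{assumption}

\begin{assumption}\label{as:pilot}
$0\le\hat\mu_{tA}\le1$ and $|\hat\mu_{tY}|\le2KT$. Moreover, $\|\hat\mu_{tA}-\mu_{tA}\|_{P,2}\le\delta_{tA}$, and $\|\hat\mu_{tY}(\cdot\,;\bb)-\mu_{tY}(\cdot\,;\bb)\|_{P,2}\le\delta_{tY}$ for every $\bb\in\mathcal B^T$.
\end{assumption}

Assumptions \ref{as:design} and \ref{as:blip} describe the case in which tailoring matters: one effect modifier is continuous, and the decision boundary passes through the population. The other effect modifiers may be discrete. The bounds on the estimates in Assumption \ref{as:pilot} can be enforced by truncation. No smoothness is assumed, and none of the errors need tend to zero.

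Let $\mathcal P(\delta)$ be the set of pairs $(P,\hat\mu)$ that satisfy Assumptions \ref{as:bound}--\ref{as:pilot}. The infima below range over all procedures that use the data, the functions $\hat\mu$ and the numbers $\delta$. In particular, a procedure may fit any further regressions to the data.

\begin{theorem}\label{thm:main}
Put $\Lambda_t=\sum_{k>t}(\delta_{kA}\delta_{kY}+\delta_{kA}^2)$. The following hold uniformly in $n\ge1$, $\delta\in[0,1]^{2T}$ and $1\le t\le T$.
\begin{itemize}
\item[(a)] For the blip coefficients,
\[
\inf_{\hat\bbeta}\sup_{\mathcal P(\delta)}\rms(\hat\bbeta-\bbeta_t)\asymp r_t+\delta_{tA}^2+\Lambda_t .
\]
\item[(b)] For the decision rules,
\[
\inf_{\hat\btheta}\sup_{\mathcal P(\delta)}\rms(\hat\btheta-\btheta_t)\asymp\rho_t+\Lambda_t .
\]
\item[(c)] The minimax expected regret over $\mathcal P(\delta)$, among estimated regimes of any form, is of order $(\rho_1+\Lambda_1)^2$.
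\end{itemize}
The rates are attained by $\hat\bbeta_t$, by $\hat\btheta_t$, and by the regime with rules $\hat\btheta_1,\ldots,\hat\btheta_T$, respectively.
\end{theorem}

Part (a) is the multi-stage counterpart of the single-stage theory of Jin, Mackey and Syrgkanis (2025), and is included for comparison. Parts (b) and (c) are the main results. They answer the question about double robustness as follows.

\begin{cor}\label{cor:iff}
Let $\delta$ depend on $n$.
\begin{itemize}
\item[(a)] The rule $\btheta_t$ has a uniformly consistent estimator if and only if $\delta_{tA}\delta_{tY}\to0$ and $\delta_{kA}\to0$ for all $k>t$.
\item[(b)] Its minimax error is of order $n^{-1/2}$ if and only if $n^{1/2}\delta_{kA}^2$ and $n^{1/2}\delta_{kA}\delta_{kY}$ are bounded for all $k\ge t$.
\end{itemize}
\end{cor}

The conditions in (b) are Assumptions 2 and 4 of Ertefaie et al.\ (2021), with $O$ in place of $o$. To illustrate (a), take two stages and suppose that the first propensity score and both outcome regressions are known exactly, while nothing is known about the second propensity score. The second rule then has minimax rate $n^{-1/3}$, and the first rule has no uniformly consistent estimator.

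Robust Q-learning does not itself attain the rate in Theorem \ref{thm:main}(b). Its estimate of the last rule can have bias of order $\delta_{TA}^2$ even when $\delta_{TY}=0$; see the remark in Section \ref{sec:lower}. This is of larger order than $\rho_T$ whenever $\delta_{TA}^2/r_T\to\infty$.

\subsection{Generalization to unknown accuracies}

Double robustness is usually understood as protection for an analyst who does not know which regression to trust. By Corollary \ref{cor:iff}, this is possible only for the last rule. Write $\mathcal P_T(a,y)$ for $\mathcal P(\delta)$ with $(\delta_{TA},\delta_{TY})=(a,y)$ and the other accuracies fixed arbitrarily. In this subsection $\hat\btheta_T^Q$ and $\tilde\btheta_T$ are computed from the whole sample. Neither uses $\delta$. Define
\[
\check\btheta=\hat\btheta_T^Q\ \text{ if }\ \|\hat\btheta_T^Q-\tilde\btheta_T\|\le n^{-1/4},
\qquad\check\btheta=\tilde\btheta_T\ \text{ otherwise.}
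\]

\begin{theorem}\label{thm:adapt}
\begin{itemize}
\item[(a)] Uniformly in $n\ge1$ and $p\in[0,1]$,
\[
\inf_{\hat\btheta}\ \sup_{ay\le p}\ \sup_{\mathcal P_T(a,y)}\rms(\hat\btheta-\btheta_T)\asymp n^{-1/3}+p^{1/2},
\]
and $\tilde\btheta_T$ attains this rate.
\item[(b)] For every estimator $\hat\btheta$ and every $x\in(0,1]$,
\[
\sup_{\mathcal P_T(x,x)}\rms(\hat\btheta-\btheta_T)+\sup_{\mathcal P_T(1,0)}\rms(\hat\btheta-\btheta_T)\ge cx .
\]
\item[(c)] On $\mathcal P(\delta)$ we have $\rms(\check\btheta-\btheta_T)\le C\{n^{-1/4}+(\delta_{TA}\delta_{TY})^{1/2}\}$. If $\delta_{TA}^2$ and $\delta_{TA}\delta_{TY}$ are $o(n^{-1/2})$, then $P(\check\btheta=\hat\btheta_T^Q)\to1$ uniformly over $\mathcal P(\delta)$.
\end{itemize}
\end{theorem}

Thus $\check\btheta$ is doubly robust, and it has the same limiting distribution as robust Q-learning under the rate conditions of that method. When only the outcome regression is correct, its error is $O(n^{-1/4})$. Part (b) shows that this cannot be improved to $o(n^{-1/4})$ by any estimator that remains root-$n$ accurate whenever both regressions have error $o(n^{-1/4})$.

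\subsection{Constant error variance}

Let $\mathcal K$ be a known set of stages at which
\begin{equation}\label{eq:homo}
\E(\epsilon_k^2\mid\bS_k)=\sigma_k^2\quad\text{for an unknown constant }\sigma_k^2 .
\end{equation}
At the last stage this holds if $Y$ has additive noise of constant variance. Let $\mathcal G$ consist of the functions $g(\bS)=\bS^\top\balpha\,I(B-\bV^\top\bu\in J)$, where $\|\balpha\|\le1$, $\bu\in\Theta$ and $J$ is an interval. At each stage $k\in\mathcal K$ with $\delta_{kY}<\delta_{kA}$, replace $\hat\bbeta_k$ in Section \ref{sec:est} by the first component of a minimizer of the convex criterion
\begin{equation}\label{eq:varest}
\sup_{g\in\mathcal G}\bigl|\Pn\{g(\bS)(R^2-s-DR\,\bS^\top\bbeta')\}\bigr|,
\qquad(\bbeta',s)\in\mathcal B\times[0,(2KT)^2].
\end{equation}
This is an empirical version of \eqref{eq:reverse}.

\begin{theorem}\label{thm:var}
Suppose that Assumptions \ref{as:bound}--\ref{as:pilot} hold, and that \eqref{eq:homo} holds for $k\in\mathcal K$. Put $\Lambda_t'=\sum_{k>t}\{\delta_{kA}\delta_{kY}+\delta_{kA}^2I(k\notin\mathcal K)\}$. The modified estimators satisfy
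\[
\rms(\hat\bbeta_t-\bbeta_t)\le C\{r_t+\delta_{tA}^2I(t\notin\mathcal K)+\Lambda_t'\},\qquad
\rms(\hat\btheta_t-\btheta_t)\le C(\rho_t+\Lambda_t').
\]
\end{theorem}

At stages in $\mathcal K$, the product condition therefore suffices by itself. For example, take two stages, homoscedastic outcome noise, and outcome regressions with error of order $n^{-1/2}$. Both propensity estimates may be arbitrary. Then $\bbeta_2$ is estimated at rate $n^{-1/2}$ and the first rule at rate $n^{-1/3}$. Without the variance condition, neither has a uniformly consistent estimator.

\section{Discussion}

The propensity score has two roles in robust Q-learning. It removes confounding, and an accurate outcome regression can do that in its place. It also converts a covariance into a treatment effect, which the outcome regression cannot do without a restriction such as \eqref{eq:homo}. A rule needs this conversion at its own stage only to gain precision, but it needs it at later stages to be consistent at all. The distinction is relevant when a good prognostic model for usual care is available from a large external source, while treatment assignment has to be modeled from a small study.

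The lower bounds are worst-case over the given estimates as well as over $P$. They do not contradict the double robustness of g-estimation, which starts from an accurate treatment-free mean when the propensity score is poor. Unlike Ertefaie et al., we assume correct blip models and positivity. This strengthens the lower bounds and narrows the upper bounds. We have not tracked the dependence of the constants on $d$ and $T$, and Theorem \ref{thm:var} is an upper bound that requires knowing which regression is more accurate. The sign estimator involves a nonconvex search when $d>1$. The finite-sample behavior of the estimators has not been studied here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

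Ertefaie, A., McKay, J. R., Oslin, D. and Strawderman, R. L. (2021). Robust Q-learning. \emph{J. Am. Statist. Assoc.} 116, 368--381. arXiv:2003.12427.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51, 879--908.

Frisch, R. (1934). \emph{Statistical Confluence Analysis by Means of Complete Regression Systems.} Oslo.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

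Kallus, N. (2021). More efficient policy learning via optimal retargeting. \emph{J. Am. Statist. Assoc.} 116, 646--658.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{J. Bus. Econ. Statist.} 30, 67--80.

Lewis, G. and Syrgkanis, V. (2020). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics} 3, 205--228.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{J. R. Statist. Soc.} B 65, 331--355.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika} 108, 299--319.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proc. Second Seattle Symposium in Biostatistics}, 189--326. Springer.

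Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes.} Springer.

Wallace, M. P. and Moodie, E. E. M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \emph{Biometrics} 71, 636--644.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68, 1010--1018.

Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. \emph{J. Am. Statist. Assoc.} 112, 169--187.
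\par}

\newpage
\section*{Supplementary material}

The first four lemmas concern one stage, in the notation of Section \ref{sec:form}. We condition on the folds used for the later coefficients, so that $\bb$ and $\zeta\le C$ are fixed. The variables $D$, $R$ and $\Delta$ are bounded, and $|D|\le1$, $|e_A|\le1$. All estimators take values in bounded sets, so in proving upper bounds we may assume that $n\ge T+2$. Each fold then has size at least $cn$.

We use one maximal inequality, which follows from Theorems 2.6.7 and 2.14.1 and Lemma 2.6.18 of van der Vaart and Wellner (1996). Let $f_0,f_1$ be fixed functions, let $\mathcal C$ be a Vapnik--Chervonenkis class of sets, and let the suitably measurable class $\mathcal F\subset\{f_0+f_1I_E:E\in\mathcal C\}$ have envelope $F$. Then
\begin{equation}\label{eq:vc}
\E\sup_{f\in\mathcal F}|(\Pn-P)f|^2\le C\,\E(F^2)/n,
\end{equation}
with $C$ depending on the dimension of $\mathcal C$. We apply it only to half-spaces and slabs in $\R^{d+1}$.

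\begin{lemma}\label{lem:design}
Let $\bu\in\Theta$, $\tau_{\bu}=B-\bV^\top\bu$, $0<h\le1$, $\omega=(|\tau_{\bu}|+h)^{-1}$ and $L=\log(e/h)$. Then
\begin{itemize}
\item[(i)] $\E\{\max(\tau_{\bu},0)(l\tau_{\bu}-\bV^\top\bg)^2\}\ge c(l^2+\|\bg\|^2)$ for all $(l,\bg)$, and $\E\{\max(\tau_{\bu},0)(\bS^\top\balpha)^2\}\ge c\|\balpha\|^2$ for all $\balpha$;
\item[(ii)] $cL\le\E(\omega\mid\bV)\le CL$ and $\E(\omega^2)\le C/h$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\bV^\top\bu|\le1/2$, the conditional density of $\tau_{\bu}$ given $\bV$ is at least $K^{-1}$ on $[-1/2,1/2]$, is at most $K$, and vanishes outside $[-3/2,3/2]$. Integration gives (ii). The first part of (i) follows from $\int_0^{1/2}x(lx-z)^2dx\ge c(l^2+z^2)$ and the eigenvalue bound in Assumption \ref{as:design}. The second follows because $\bS$ and $(\tau_{\bu},-\bV)$ are related by a bounded linear map with bounded inverse.
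\end{proof}

\begin{lemma}\label{lem:rql}
The least squares estimator satisfies $\rms(\hat\bbeta-\bbeta)+\rms(\hat\btheta^Q-\btheta)\le C(r+\delta_A^2+\zeta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:DD} and Lemma \ref{lem:design}(i), $\E(D^2\bS\bS^\top)\succeq c\bm I$. By Chebyshev's inequality its empirical version is at least $c\bm I/2$, except on an event of probability at most $C/n$. Outside that event the error is at most $C\|\Pn\{\bS D(R-D\Delta)\}\|$. This average has variance at most $C/n$ in each coordinate, and by \eqref{eq:robinson} its mean has norm at most $C(\delta_A\delta_Y+\delta_A^2+\zeta)$. The exceptional event contributes at most $C/n$ to the mean squared error. Finally, the map from $\bbeta$ to $\btheta$ is Lipschitz on $\mathcal B$.
\end{proof}

\begin{lemma}\label{lem:sign}
Put $m=n^{-1/3}+\min\{(\delta_A\delta_Y)^{1/2},\delta_Y^{2/3}\}$. Then $\rms(\tilde\btheta-\btheta)\le C(m+\zeta)$.
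\end{lemma}

\begin{proof}
For $\bu\in\Theta$ let $s=\|\bu-\btheta\|$ and $f_{\bu}=DR\{I(\tau_{\btheta}>0)-I(\tau_{\bu}>0)\}$. The two rules disagree on the event $E_{\bu}$ that $B$ lies between $\bV^\top\btheta$ and $\bV^\top\bu$. Thus $E_{\bu}\subset\{|\tau_{\btheta}|\le d^{1/2}s\}$, $P(E_{\bu})\le Cs$, and
\begin{equation}\label{eq:quad}
cs^2\le\E(|\Delta|I_{E_{\bu}})\le Cs^2 .
\end{equation}
The Cauchy--Schwarz inequality and $|e_A|\le1$ give $\E(|e_Ae_Y|I_{E_{\bu}})\le\delta_Y\min(\delta_A,Cs^{1/2})$. Hence, by \eqref{eq:DR},
\[
Pf_{\bu}\ge cs^2-\delta_Y\min(\delta_A,Cs^{1/2})-C\zeta s .
\]
It follows that $Pf_{\bu}\ge cs^2/2$ whenever $s\ge s_0=C_0(m+\zeta)$, for a sufficiently large constant $C_0\ge1$.

By definition $\Pn f_{\tilde\btheta}\le0$. The class $\{f_{\bu}:\|\bu-\btheta\|\le2x\}$ has envelope $CI(|\tau_{\btheta}|\le2d^{1/2}x)$, whose second moment is at most $Cx$. For $x\ge s_0$, Markov's inequality and \eqref{eq:vc} give
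\[
P(x<\|\tilde\btheta-\btheta\|\le2x)\le\frac{Cx/n}{x^4}.
\]
Summing over $x,2x,4x,\ldots$ yields $P(\|\tilde\btheta-\btheta\|>x)\le C/(nx^3)$. Therefore $\E\|\tilde\btheta-\btheta\|^2\le s_0^2+C/(ns_0)\le Cs_0^2$, since $s_0\ge n^{-1/3}$.
\end{proof}

\begin{lemma}\label{lem:weight}
If $\delta_A^2>r$, then $\rms(\hat\btheta^W-\btheta)\le C\{\delta_A^2/\log(e+\delta_A^2/r)+\zeta\}$.
\end{lemma}

\begin{proof}
Put $L=\log(e/h)\asymp\log(e+\delta_A^2/r)$. The choice of $h$ gives
\begin{equation}\label{eq:h}
m\le2r^{1/2}\le2h,\qquad(nh)^{-1/2}+\delta_A\delta_Y/h\le r/h=h\delta_A^2,\qquad hL\le1 .
\end{equation}
Condition on $\tilde\btheta$, and let $s=\|\tilde\btheta-\btheta\|\le1$, $\bm x=(\tilde\tau,-\bV^\top)^\top$ and $\bg_0=\lambda(\btheta-\tilde\btheta)$. Then $\Delta=\lambda\tilde\tau-\bV^\top\bg_0$, and the normal equations are
\[
\hat{\bm\Gamma}\begin{pmatrix}\hat l-\lambda\\ \hat\bg-\bg_0\end{pmatrix}=\bm\xi,\qquad
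\hat{\bm\Gamma}=\Pn(\omega D^2\bm x\bm x^\top),\qquad\bm\xi=\Pn\{\omega\bm xD(R-D\Delta)\}.
\]
By \eqref{eq:DD}, Lemma \ref{lem:design} and $\omega\ge2/5$, the mean of $\hat{\bm\Gamma}$ is at least $c\bm I$, and its lower right $d\times d$ block is at least $cL\bm I$. Each entry of $\hat{\bm\Gamma}$ has variance at most $C/(nh)$. So $\hat{\bm\Gamma}$ obeys the same two bounds with $c/2$, except on an event of probability at most $C/(nh)$. By \eqref{eq:h}, that event contributes at most $Ch\delta_A^2\le C\delta_A^2/L$ to the root mean squared error.

Work outside that event. The first row and column of $\hat{\bm\Gamma}$ are bounded, because $\omega|\tilde\tau|\le1$. The full system, its last $d$ equations and its first equation give, in turn,
\[
|\hat l-\lambda|\le C\|\bm\xi\|,\qquad\|\hat\bg-\bg_0\|\le C\|\bm\xi\|/L,\qquad|\hat l-\lambda|\le C(|\xi_1|+\|\hat\bg-\bg_0\|).
\]
Now $\tilde\btheta+\hat\bg/\hat\lambda-\btheta=(\hat\bg-\bg_0)/\hat\lambda+(\btheta-\tilde\btheta)(\lambda/\hat\lambda-1)$, and projections do not increase errors. Hence
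\begin{equation}\label{eq:werr}
\|\hat\btheta^W-\btheta\|\le C\|\bm\xi\|/L+Cs|\xi_1| .
\end{equation}

It remains to bound $\bm\xi$. Since $|\Delta|\le C(|\tilde\tau|+s)$,
\[
\E(\omega e_A^2|\Delta|)\le C\delta_A^2+Cs\,\E(\omega e_A^2)\le C\delta_A^2+Cs\min(\delta_A^2/h,L).
\]
By \eqref{eq:robinson} and Lemma \ref{lem:design}(ii), the conditional root mean square of $\bm\xi$ is thus at most
\[
C\{(nh)^{-1/2}+\delta_A\delta_Y/h+L\zeta+\delta_A^2+s\min(\delta_A^2/h,L)\}.
\]
That of $\xi_1$ is at most $C(\delta_A^2+\zeta)$, because $\omega|\tilde\tau|\le1$ and $r<\delta_A^2$. Lemma \ref{lem:sign} and \eqref{eq:h} give $\rms(s)\le C(h+\zeta)$. Averaging over $\tilde\btheta$, we obtain
\[
\rms(\bm\xi)\le C(\delta_A^2+L\zeta),\qquad\rms(s\xi_1)\le C(h+\zeta)(\delta_A^2+\zeta)\le C(\delta_A^2/L+\zeta).
\]
Substitution in \eqref{eq:werr} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

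\subsection{Upper bounds}

Lemma \ref{lem:rql} and backward induction give $\rms(\hat\bbeta_t-\bbeta_t)\le C(r_t+\delta_{tA}^2+\Lambda_t)$, which is the upper bound in (a). Consequently $\rms(\zeta)\le C(n^{-1/2}+\Lambda_t)$ at stage $t$. Folds $t$, $T+1$ and $T+2$ are independent of $\hat\bbeta_{t+1},\ldots,\hat\bbeta_T$. Applying Lemma \ref{lem:rql}, \ref{lem:sign} or \ref{lem:weight}, according to the definition of $\hat\btheta_t$, gives the upper bound in (b).

By Assumption \ref{as:bound}, the law of $\bH_t$ under any regime has density at most $K^T$ with respect to its law under $P$. By \eqref{eq:regret} and \eqref{eq:quad}, the regret of the estimated regime is at most $C\sum_t\|\hat\btheta_t-\btheta_t\|^2$. Since $\rho_t\le r_t+\delta_{tA}^2$, we have $\rho_t+\Lambda_t\le\rho_1+\Lambda_1$ for every $t$. This gives the upper bound in (c).

\subsection{Lower bounds}\label{sec:lower}

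We hide a binary variable in a rapidly varying function of an observed covariate. This device is standard; see Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023).

\paragraph{A family of laws.}
At each stage $k$, draw $U_k$ uniformly from $[0,1]$, and draw $B_k$ and the nonconstant entries of $\bV_k$ uniformly from $[-1,1]$, independently of each other and of the past. After treatment, draw a reward $Y_k\in\{-4,4\}$. Let $\bX_k=(\bS_k,U_k,Y_{k-1})$, with $Y_0=0$ and any further coordinates equal to zero, and let $Y=\sum_kY_k$.

One stage $j$ is special. At every other stage, $A_k$ is a fair coin and $\E(Y_k\mid\bH_k,A_k)=(A_k-1/2)B_k$. Stage $j$ is specified by a triple $(\Delta,a,y)$ of functions of $B_j$ such that
\[
\Delta=\lambda(B_j-\vartheta),\quad1\le\lambda\le2,\quad|\vartheta|\le1/4,\qquad0\le a\le9/20,\qquad|y|\le1 .
\]
Divide $[0,1]$ into $M$ equal cells. For $\bm z\in\{-1,1\}^M$, let $\chi=\chi(U_j)$ equal $z_i$ on the first half of cell $i$ and $-z_i$ on its second half. Set
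\[
\mu_{jA}=1/2+\chi a,\qquad\E(Y_j\mid\bH_j,A_j)=\chi y+(A_j-\mu_{jA})\Delta .
\]
The last expression is less than $4$ in absolute value, so this defines a law $P_{\bm z}$.

We also need a variant \emph{linked to stage $t$}, where $t<j$. The only change is that, given the past, $B_j$ has density $\{1+(A_t-1/2)\psi(x)\}/2$ on $[-1,1]$, where
\[
\psi(x)=I(x>1/2)-I(-1/2<x\le0).
\]
We use it only with $\vartheta\ge0$.

For every $\bm z$, the variable $\chi$ is a fair sign independent of $\bS_j$ and of the past. Optimal treatment at stage $j$ therefore earns mean reward $|\Delta|/2$ given $B_j$ and the past. It follows that $\Delta_j=\Delta$ and that $\Delta_k=B_k$ for $k\ne j$, except that in the linked variant
\begin{equation}\label{eq:link}
\Delta_t=B_t+\frac14\int_{-1}^1\psi(x)\,\lambda|x-\vartheta|\,dx=B_t+\frac\lambda4\Bigl(\frac14-\vartheta\Bigr).
\end{equation}
The blip functions do not depend on $\bm z$, and Assumptions \ref{as:bound}--\ref{as:blip} hold. Take as nuisance estimates
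\[
\hat\mu_{kA}=\frac12,\qquad\hat\mu_{kY}(\bH_k;\bb)=\sum_{i<k}Y_i+\frac12\sum_{i>k}\E\bigl(|\bS_i^\top\bb_i|\bigm|\bH_k\bigr).
\]
These functions depend neither on $\bm z$ nor on the triple. They are exact at every stage $k\ne j$, and at stage $j$ their errors are $\chi a$ and $\chi y$. So $(P_{\bm z},\hat\mu)\in\mathcal P(\delta)$ provided that
\begin{equation}\label{eq:budget}
\|a\|_{P,2}\le\delta_{jA},\qquad\|y\|_{P,2}\le\delta_{jY}.
\end{equation}
Adding independent uniform noise on $[-1,1]$ to $Y$ would make the outcome continuous without affecting the bounds below.

The next lemma shows that the data reveal a triple only through the function
\[
\kappa=(1/4-a^2)\Delta+ay .
\]

\begin{lemma}\label{lem:two}
Consider two triples, indexed by $i=0,1$, in the same variant, with $n\|\kappa_0-\kappa_1\|_{P,2}^2\le1/8$. Let $\ell_0,\ell_1$ be nonnegative loss functions such that $\ell_0+\ell_1\ge s$ for every decision. If $M\ge8n^2$, then for every procedure there are $i$ and $\bm z$ such that its expected loss $\ell_i$, under the law $P_{\bm z}$ of triple $i$, is at least $s/4$.
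\end{lemma}

\begin{proof}
Fix a triple and draw $\bm z$ uniformly. The $n$ values of $U_j$ lie in distinct cells except with probability at most $n^2/M$. Given such values, the $n$ signs $\chi$ are independent and fair. The mixture of the laws $P_{\bm z}^n$ is therefore within total variation distance $1/8$ of $\bar P^n$, where $\bar P$ is the law in which $\chi$ is an unobserved independent fair sign.

Under $\bar P$, given $\bH_j$, the treatment $A_j$ is a fair coin, $Y_j$ has mean zero, and $(A_j-1/2)Y_j$ has mean $\kappa$. Hence
\[
\bar P(Y_j=4\mid\bH_j,A_j)=1/2+(2A_j-1)\kappa/4 ,
\]
which lies in $[1/5,4/5]$ because $|\kappa|\le5/8+9/20$. No other factor of $\bar P$ depends on the triple. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/\{q(1-q)\}$. So the divergence between $\bar P_0^n$ and $\bar P_1^n$ is at most $n\|\kappa_0-\kappa_1\|_{P,2}^2\le1/8$, and by Pinsker's inequality their total variation distance is at most $1/4$. The two mixtures are thus within distance $1/2$, and their expected losses sum to at least $s/2$.
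\end{proof}

With squared error loss, Lemma \ref{lem:two} bounds the minimax root mean squared error of a parameter below by a constant times the distance between its two values. We apply it to four pairs of triples that satisfy \eqref{eq:budget}. The index $j$ is suppressed.

\paragraph{Pair 1: sampling error.}
Take $(B,0,0)$ and $(B-\varepsilon,0,0)$ with $\varepsilon=n^{-1/2}/4$. The functions $\kappa$ differ by $\varepsilon/4$, and the thresholds differ by $\varepsilon$.

\paragraph{Pair 2: the product.}
Suppose $\delta_A>0$, and put $a=\delta_A/4$ and $\varepsilon=\delta_A\delta_Y/4$. Take $(B,a,0)$ and $(B-\varepsilon,a,y)$ with $y=(1/4-a^2)\varepsilon/a\le\delta_Y/4$. The functions $\kappa$ coincide, and the thresholds differ by $\varepsilon$. In the linked variant, \eqref{eq:link} shows that the stage $t$ thresholds differ by $\varepsilon/4$.

\paragraph{Pair 3: the scale.}
Take $(B,0,0)$ and $(\lambda B,\delta_A/4,0)$ with $\lambda=(1-\delta_A^2/4)^{-1}$. Both have $\kappa=B/4$, and the scales differ by $\lambda-1\ge\delta_A^2/4$. In the linked variant, the stage $t$ thresholds differ by $(\lambda-1)/16$.

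\paragraph{Pair 4: the boundary.}
Suppose $\delta_A^2>r$, use the unlinked variant, and put
\[
q=\frac r{\delta_A^2},\qquad
\varepsilon=\frac18\min\Bigl\{\frac{\delta_A^2}{\log(e+1/q)},\ n^{-1/3}+\delta_Y^{2/3}\Bigr\},\qquad
w=\max(8\varepsilon,q^2)\le1 .
\]
Take $\Delta_\pm=B\mp\varepsilon$, so that the thresholds differ by $2\varepsilon$. On $\{|B|\ge w\}$ let
\[
y_\pm=0,\qquad a_\pm^2=\frac{\varepsilon}{2(|B|+\varepsilon)}\,I(\pm B<0)\le\frac1{18}.
\]
On this set $\kappa_+=\kappa_-=\mathrm{sign}(B)(|B|-\varepsilon)/4$. Its contribution to $\|a_\pm\|_{P,2}^2$ is at most
\[
(\varepsilon/4)\log(1/w)\le(\varepsilon/2)\log(1/q)\le\delta_A^2/16 .
\]

It remains to define the triples on the band $\{|B|<w\}$, which has probability $w$. We claim that at least one of the following holds:
\[
\text{(I)}\ \ n\varepsilon^2w\le1/8;\qquad\qquad
\text{(II)}\ \ \varepsilon w^{1/2}\le\delta_Y\ \text{ and }\ \varepsilon w\le\delta_A\delta_Y .
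\]
If $w=q^2$, then $\varepsilon w^{1/2}\le r/8\le\max(n^{-1/2},\delta_A\delta_Y)/4$, which gives (I) or (II). If $w=8\varepsilon$, then $\varepsilon\le\max(n^{-1/3},\delta_Y^{2/3})/4$ implies $\varepsilon w^{1/2}\le8^{-1/2}\max(n^{-1/2},\delta_Y)$. In this case also $w^{1/2}\le\delta_A$, so again (I) or (II) holds.

Under (I), put $a_\pm=y_\pm=0$ on the band. Then $n\|\kappa_+-\kappa_-\|_{P,2}^2=n\varepsilon^2w/4\le1/8$. Under (II), put on the band
\[
a_\pm=a_0=\min\Bigl(\frac14,\frac{\delta_A}{2w^{1/2}}\Bigr),\qquad
y_\pm=\pm\Bigl(\frac14-a_0^2\Bigr)\frac\varepsilon{a_0}.
\]
Then $\kappa_+=\kappa_-=(1/4-a_0^2)B$ there. The band adds at most $\delta_A^2/4$ to $\|a_\pm\|_{P,2}^2$. Moreover $|y_\pm|\le\max\{\varepsilon,\varepsilon w^{1/2}/(2\delta_A)\}\le1$, and
\[
\|y_\pm\|_{P,2}\le\max\{\varepsilon w^{1/2},\ \varepsilon w/(2\delta_A)\}\le\delta_Y .
\]
In both cases \eqref{eq:budget} and the hypothesis of Lemma \ref{lem:two} hold.

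\paragraph{Completion of the proof.}
A sum of boundedly many nonnegative terms is of the order of its largest term. For each $j>t$, the linked versions of Pairs 2 and 3 give the lower bound $c(\delta_{jA}\delta_{jY}+\delta_{jA}^2)$ for both $\btheta_t$ and $\bbeta_t$. Unlinked Pairs 1--3 with $j=t$ give $c(r_t+\delta_{tA}^2)$ for $\bbeta_t$, which proves (a). Unlinked Pairs 1, 2 and 4 with $j=t$ give $c\rho_t$ for $\btheta_t$. Pair 4 is not needed when $\delta_{tA}^2\le r_t$, since then $\rho_t\le2r_t$. This proves (b).

For (c), consider the pairs used for (b) with $t=1$. In each, the first-stage blip functions are $B_1-\vartheta_0$ and $B_1-\vartheta_1$ for two thresholds $\vartheta_0,\vartheta_1$. The law of $\bH_1$ is the same throughout, with $B_1$ uniform. Let $\ell_i$ be the first term of \eqref{eq:regret} under triple $i$. It is a lower bound on the regret and does not depend on $\bm z$. When $B_1$ lies between the thresholds, any action is wrong under one of the two triples. Therefore, for every regime,
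\[
\ell_0+\ell_1\ge\frac12\left|\int_{\vartheta_0}^{\vartheta_1}\min(|x-\vartheta_0|,|x-\vartheta_1|)\,dx\right|=\frac{(\vartheta_1-\vartheta_0)^2}8 .
\]
Lemma \ref{lem:two} now gives (c). \qed

\medskip
{\sc Remark:} Take $j=T$ and the unlinked triple $\Delta=B$, $a=(\delta_A/4)I(B>0)$, $y=0$. Here $D^2=1/4$, so the population version of robust Q-learning is the linear regression of $4\kappa=\{1-\delta_A^2I(B>0)/4\}B$ on $\bS$. Its slope is $1-\delta_A^2/8$ and its intercept is $-\delta_A^2/16$. The fitted threshold is $\delta_A^2/(16-2\delta_A^2)$, whereas the true threshold is zero. $\Box$

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Since $\min(\delta_{tA}^2,\delta_{tY}^{2/3})\le(\delta_{tA}^2)^{1/4}(\delta_{tY}^{2/3})^{3/4}=(\delta_{tA}\delta_{tY})^{1/2}$, we have $\rho_t\to0$ if and only if $\delta_{tA}\delta_{tY}\to0$. As $\Theta$ is bounded, this gives (a). For (b), sufficiency is immediate. Conversely, suppose $n^{1/2}(\rho_t+\Lambda_t)$ is bounded. Then so are $n^{1/2}r_t$ and $n^{1/2}\Lambda_t$. The second term of the minimum in \eqref{eq:rho} is at least $n^{-1/3}$, so $x/\log(e+x)$ must be bounded for $x=\delta_{tA}^2/r_t$. Hence $x$ is bounded, and so is $n^{1/2}\delta_{tA}^2$.
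\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}

\begin{proof}[Proof of part (b)]
Use the unlinked construction with $j=T$, and put $\varepsilon=x/8$. The first triple has $\Delta=B+\varepsilon$. It has $a=\varepsilon^{1/2}$ and $y=-(1/4-\varepsilon)\varepsilon^{1/2}$ on $\{|B|<2\varepsilon\}$, and $a=y=0$ elsewhere. Both norms are at most $2^{1/2}\varepsilon\le x$, so its laws belong to $\mathcal P_T(x,x)$. Its function $\kappa$ equals $(1/4-\varepsilon)B$ on the band and $(B+\varepsilon)/4$ off it. Thus $\kappa/(2B)\in[1/16,3/16]$ for all $B\ne0$.

The second triple has $\Delta=2B$, $y=0$ and $a^2=1/4-\kappa/(2B)\le3/16<(9/20)^2$. Its laws belong to $\mathcal P_T(1,0)$, and it has the same function $\kappa$. The thresholds differ by $\varepsilon$, and Lemma \ref{lem:two} gives the result.
\end{proof}

\begin{proof}[Proof of part (a)]
The upper bound is Lemma \ref{lem:sign} with $\zeta=0$. The union contains $\mathcal P_T(1,0)$, on which Theorem \ref{thm:main}(b) gives the lower bound $cn^{-1/3}$. It also contains $\mathcal P_T(p^{1/2},p^{1/2})$, so part (b) gives the lower bound $cp^{1/2}$.
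\end{proof}

\begin{proof}[Proof of part (c)]
We always have $\|\check\btheta-\tilde\btheta_T\|\le n^{-1/4}$, so the first claim follows from Lemma \ref{lem:sign}. By Markov's inequality and Lemmas \ref{lem:rql} and \ref{lem:sign},
\[
P(\check\btheta\ne\hat\btheta_T^Q)\le Cn^{1/2}\{(r_T+\delta_{TA}^2)^2+n^{-2/3}+\delta_{TA}\delta_{TY}\},
\]
which tends to zero under the stated conditions.
\end{proof}

\section{Proof of Theorem \ref{thm:var}}

Fix a stage at which \eqref{eq:varest} is used, and condition on the later estimates. Define
\[
\Psi(g,\bbeta',s)=\E\bigl[g(\bS)\{\sigma^2-s+v\Delta\,\bS^\top(\bbeta-\bbeta')\}\bigr].
\]
By \eqref{eq:DR}, \eqref{eq:RR} and \eqref{eq:homo}, the mean of the average in \eqref{eq:varest} differs from $\Psi$ by at most $C(\delta_Y^2+\delta_A\delta_Y+\zeta)$. The function being averaged is a linear combination, with bounded coefficients, of finitely many fixed bounded functions, each multiplied by the indicator of a slab. Let $Z$ be the supremum over $(g,\bbeta',s)$ of the absolute difference between the average and $\Psi$. Then \eqref{eq:vc} and $\delta_Y<\delta_A$ give
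\[
\rms(Z)\le C(r+\zeta).
\]
The true value $(\bbeta,\sigma^2)$ is feasible and $\Psi$ vanishes there. So the minimizer $(\hat\bbeta,\hat s)$ satisfies $\sup_g|\Psi(g,\hat\bbeta,\hat s)|\le2Z$.

Put $\balpha=\bbeta-\hat\bbeta$, and assume $\balpha\ne\bm0$. Since $\bS$ contains the constant one, $\mathcal G$ contains $g=I(|\tau_{\btheta}|\le w)$ for every $w\in(0,1/2]$. This band has probability at least $2w/K$, and $|\Delta|\le Kw$ on it. Therefore
\[
|\sigma^2-\hat s|\le CZ/w+Cw\|\balpha\| .
\]
Next take $g=I(\tau_{\btheta}>0)\,\bS^\top\balpha/\|\balpha\|$. Lemma \ref{lem:design}(i) gives
\[
c\|\balpha\|\le2Z+C|\sigma^2-\hat s| .
\]
Combining the two inequalities, with $w$ a sufficiently small constant, yields $\|\balpha\|\le CZ$. Hence $\rms(\hat\bbeta-\bbeta)\le C(r+\zeta)$.

At a stage in $\mathcal K$ with $\delta_Y\ge\delta_A$, Lemma \ref{lem:rql} gives the same bound, because $\delta_A^2\le r$. At the remaining stages it gives $C(r+\delta_A^2+\zeta)$. Backward induction proves the first assertion, and shows that $\rms(\zeta)\le C(n^{-1/2}+\Lambda_t')$ at stage $t$. The second assertion follows from the first when $\delta_{tA}^2\le r_t$, and from Lemmas \ref{lem:sign} and \ref{lem:weight} otherwise. \qed

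\end{document}
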